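\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[margin=1.2in]{geometry}

\title{Non-randomized tests in lattice exponential families\\ with nuisance parameters:\\ accuracy of every order and third-order efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
We study one-sided tests in regular exponential families on $\zz^{d+1}$ with $d\ge1$ nuisance parameters. These include AB tests based on Bernoulli weighted means of finitely valued outcomes, for which Cram\'er's condition fails. For a hypothesis given by a smooth graph in the mean parameters and any $A$, we show that moving the usual critical values by a bounded number of lattice units yields a non-randomized test of size $\alpha+\O(n^{-A})$, uniformly on a given compact set of nuisance parameters. When the hypothesis fixes a natural parameter and $n$ is large, we construct a non-randomized test of exact level $\alpha$ whose size error on this compact set is at most $\exp(-n^{d/(d+2)}/\log n)$. Against local alternatives at each point of the set, it is most powerful up to $o(1/n)$ among all level $\alpha$ tests, randomized or not, that are similar up to $o(n^{-1/2})$. We compute this power envelope, which depends on the denominator of a regression coefficient. No Diophantine condition is needed.
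\end{abstract}

\section{Introduction and Main Results}

Most tests used in practice are calibrated by a Gaussian approximation, and one would like to know how far their true size and power are from the nominal ones. The standard tool is the Edgeworth expansion
\begin{align*}
\P(T\le x)=\Phi(x)+\sum_{j=1}^{k}n^{-j/2}p_j(x)\phi(x)+\O\big(n^{-(k+1)/2}\big)
\end{align*}
of the test statistic $T$, where $\Phi$ and $\phi$ are the standard Gaussian distribution function and density, and the $p_j$ are polynomials. Under Cram\'er's condition, inverting this expansion gives tests that are accurate to any prescribed order, and one can decide which tests are best up to $o(1/n)$, that is, to third order \cite{Hall,Pfanzagl}.

For lattice data the expansion can already fail at order $n^{-1/2}$, where an oscillating term appears \cite{Esseen,BCD}. Cauvin \cite{Cauvin} raised the problem of a higher-order theory for AB tests, whose estimators are differences or ratios of Bernoulli weighted means $\sum Y_iT_i/\sum T_i$. He expanded a single such mean by conditioning on $\sum T_i$, an argument that needs Cram\'er's condition for the outcome $Y$. The partial Cram\'er conditions of \cite{BaiRao,WHB} also need a smooth component. For purely discrete data, the oscillations can be controlled up to a finite order under arithmetic assumptions on the atoms or the sample sizes \cite{AngstPoly,DF,DecrouezHall}. Such assumptions exclude simple cases, like a fair coin and a conversion rate of $1/10$.

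In testing theory, the classical remedy is to randomize on the boundary of a conditional test, which gives the uniformly most powerful unbiased (UMPU) test \cite{Tocher,LR}. Non-randomized substitutes range from mid-$p$ values \cite{Lancaster} to exact unconditional tests \cite{Barnard,Boschloo} and integer programming \cite{Baas}. They can have more power than the UMPU test at some alternatives \cite{SuissaShuster}. Michel \cite{Michel} proved that conditional tests are asymptotically efficient. In the work closest to ours, Hipp \cite{Hipp} expanded their power in the lattice case and found that, with nuisance parameters, they are in general not third-order efficient among asymptotically similar tests. The existence of a gap of order $1/n$ is therefore not new. As far as we know, however, earlier work gives neither non-randomized tests of arbitrary accuracy for general lattice families, nor a non-randomized exact test that attains the third-order power envelope.

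We obtain both. The idea is that the size of a test is an average of its rounding errors over the nuisance statistic, and that this average does not see high frequencies. We choose the critical values so that the rounding errors have almost no low frequencies.

Let $Z_1,\dots,Z_n$ be i.i.d.\ in $\zz^{d+1}$, $d\ge1$, with
\begin{align*}
\P_\omega(Z_1=y)=e^{\omega\cdot y-\Lambda(\omega)}\nu(y),\qquad \omega\in\Omega .
\end{align*}
We always assume that the natural parameter set $\Omega$ is open and that the differences of points in the support of $\nu$ generate $\zz^{d+1}$. Write $\sum Z_i=(S,X)\in\zz^d\times\zz$. A \emph{smooth hypothesis} is given by a $\mathcal C^\infty$ function $\mu$ on an open set $\U\subset\rr^d$ such that each $(u,\mu(u))$ is the mean of $Z_1$ under some $\omega(u)\in\Omega$. The null laws are $\P_u=\P_{\omega(u)}$, and $u$ is the nuisance parameter. We fix $\alpha\in(0,1)$ and put
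\begin{align*}
z=\Phi^{-1}(1-\alpha),\qquad \sigma^2(u)=n^{-1}\operatorname{Var}_u\big(X-\nabla\mu(u)\cdot S\big).
\end{align*}

\begin{theorem}[Accuracy of every order]\label{ThmA}
For every smooth hypothesis, every compact $K\subset\U$ and every $A>0$, there are integers $c_n(s)$ such that
\begin{align*}
c_n(s)=n\mu(s/n)+z\sigma(s/n)\sqrt n+\O(1)
\end{align*}
uniformly for $s/n$ in a neighborhood of $K$, and
\begin{align*}
\sup_{u\in K}\big|\P_u\big(X\ge c_n(S)\big)-\alpha\big|=\O(n^{-A}).
\end{align*}
\end{theorem}

The nuisance parameter is essential. For $d=0$, the attainable sizes near $\alpha$ are spaced at distances of order $n^{-1/2}$.

Now write $\omega=(\vartheta,\lambda)\in\rr^d\times\rr$, assume that $\Omega$ meets $\{\lambda=0\}$, and test $\lambda=0$ against $\lambda>0$. This is a smooth hypothesis, with $\omega(u)=(\vartheta(u),0)$ and $\U$ the set of all null values of $\E S/n$. The vector $\nabla\mu(u)$ is the regression coefficient of $X$ on $S$. The UMPU test $\psi_n^*$ rejects when $X+U\ge\kappa^*(S)$, where $U$ is an independent uniform variable on $[0,1)$ and $\kappa^*$ makes the conditional size given $S$ equal to $\alpha$. We write $\|x\|$ for the distance from $x$ to $\zz$.

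\begin{theorem}[Exact level and third-order efficiency]\label{ThmB}
Consider the hypothesis $\lambda=0$. Let $K\subset\U$ be compact and $\eps_n=\exp(-n^{d/(d+2)}/\log n)$. For all large $n$ there is a non-randomized test $\psi_n=\one\{X\ge c_n(S)\}$ such that
\begin{enumerate}
\item[(i)] $\E_u\psi_n\le\alpha$ for all $u\in\U$, and $\E_u\psi_n\ge\alpha-\eps_n$ for all $u\in K$.
\end{enumerate}
Moreover, fix $u\in K$ and $\tau>0$, and let $\E_n$ denote expectation under alternatives $\vartheta_n=\vartheta(u)+\O(n^{-1/2})$, $\lambda_n=\tau/(\sigma(u)\sqrt n)$. Then the following hold.
\begin{enumerate}
\item[(ii)] Let $\tilde\psi_n$ be any tests of level $\alpha$, possibly randomized, with $\E_{u_n}\tilde\psi_n=\alpha-o(n^{-1/2})$ whenever $u_n=u+\O(n^{-1/2})$. Then $\E_n\tilde\psi_n\le\E_n\psi_n+o(1/n)$.
\item[(iii)] Let $q$ be the least positive integer with $q\nabla\mu(u)\in\zz^d$, and $q=\infty$ if there is none. Then
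\begin{align*}
\E_n\psi_n=\E_n\psi_n^*+\frac{\tau\,\phi(z-\tau)}{n\,\sigma^2(u)}\,\Gamma_n+o(1/n),
\end{align*}
where
\begin{align*}
\Gamma_n=\begin{cases}
\frac1{24}\,(1-q^{-2})&\text{if $q$ is odd or infinite,}\\[3pt]
\frac1{24}\,(1-4q^{-2})+\frac1{2q^2}\,\E_n\|q\kappa^*(S)\|&\text{if $q$ is even.}
\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) determine the third-order power envelope at every point of $K$. The UMPU test attains it when $q=1$ and misses it when $q\ge3$, since then $\Gamma_n\ge1/32$. The generic value $1/24$ is half the variance of $U$. In the latter cases $\eps_n$ cannot be replaced by $0$ near $u$: by completeness, a test whose size is $\alpha$ on an open set is no more powerful than $\psi_n^*$.

In an AB test one observes i.i.d.\ pairs $(T_i,Y_i)$, where $T_i$ is a Bernoulli variable with unknown parameter $p$. The means $\theta_t=\E[Y\mid T=t]$ are estimated by the Bernoulli weighted means $\hat\mu_1=\sum Y_iT_i/\sum T_i$ and $\hat\mu_0=\sum Y_i(1-T_i)/\sum(1-T_i)$.

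\begin{corollary}[AB tests]\label{Cor}~
\begin{enumerate}
\item[(i)] Suppose that $Y$ takes values in a known finite set with at least two elements. For all reals $a_0,b_0$ and all $A,\eta>0$, there is a non-randomized test of $\theta_1=a_0\theta_0+b_0$ whose size is $\alpha+\O(n^{-A})$, uniformly over the null laws that give mass at least $\eta$ to each value of $(T,Y)$. Off an event of exponentially small probability under these laws, it compares $\hat\mu_1-a_0\hat\mu_0-b_0$ with a Gaussian critical value corrected by $\O(1/n)$.
\item[(ii)] If $Y$ is binary and the hypothesis is $\theta_1=\theta_0=\theta$, then Theorem \ref{ThmB} holds with $u=(p,\theta)$, $\sigma^2=p(1-p)\theta(1-\theta)$, $\eps_n=\exp(-\sqrt n/\log n)$, and $q$ the least common denominator of $p$ and $\theta$. The test satisfies Barnard's condition: rejection is preserved when a treated outcome is raised or a control outcome is lowered. It has level $\alpha$ on the whole set $\{\theta_1\le\theta_0\}$, for every $p$.
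\end{enumerate}
\end{corollary}

Part (i) covers a single Bernoulli weighted mean ($a_0=0$), a difference ($a_0=1$) and a ratio ($b_0=0$). All our results are asymptotic and concern a fixed $\alpha$, and the efficiency statement is pointwise in $u$. We do not claim that the exponent $d/(d+2)$ is optimal.

Pushing rounding errors to high frequencies is the principle of sigma-delta quantization \cite{DD,Gunturk}, which G\"unt\"urk and Li \cite{GL} applied to Bernstein polynomials. We borrow this principle, and also G\"unt\"urk's one-dimensional filter. The additional work lies in handling curved hypotheses, and in making the corrections so rare that they cost no power at order $1/n$.

Section \ref{Prelim} recalls the local Edgeworth expansion and constructs a multivariate filter. Section \ref{ProofA} proves Theorem \ref{ThmA}. Section \ref{ProofB} proves Theorem \ref{ThmB} and then Corollary \ref{Cor}.

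\section{Preliminary results}\label{Prelim}

The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line. We take $n$ large, and we call the points of $\zz^d$ \emph{sites}. Let $\Sigma$ be the covariance matrix of $Z_1$, and $\phi_\Sigma$ the centered Gaussian density with this covariance. The following local theorem is classical \cite[Theorem 22.1]{BR}.

\begin{theorem}\label{LLT}
There are polynomials $p_j$ on $\rr^{d+1}$, with the parity of $j$ and with coefficients smooth in $\omega$, such that for every $k$,
\begin{align*}
\P_\omega\big((S,X)=y\big)=n^{-\frac{d+1}2}\Big[\phi_\Sigma(v)\Big(1+\sum_{j=1}^kn^{-j/2}p_j(v)\Big)+\O\big(n^{-\frac{k+1}2}\big)\Big],\qquad v=\frac{y-n\E Z_1}{\sqrt n},
\end{align*}
uniformly in $y\in\zz^{d+1}$ and in $\omega$ in compact subsets of $\Omega$.
\end{theorem}

The uniformity in $\omega$ holds because, on compact sets, the moments are bounded and the characteristic function has modulus at most $e^{-|\xi|^2/C}$ on $[-\pi,\pi]^{d+1}$. The same theorem applies to $S$ alone. We also use freely Chernoff's bound: on compact sets, $(S,X)$ deviates from its mean by $t\sqrt n$ with probability at most $Ce^{-t^2/C}$, for $0\le t\le\sqrt n$.

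Under the hypothesis $\lambda=0$, the conditional law $\pi_s(x)=\P_u(X=x\mid S=s)$ does not depend on $u$. The next lemma locates its quantiles.

\begin{lemma}\label{Quantile}
For the hypothesis $\lambda=0$, there is a smooth function $\gamma$ on $\U$ such that, with
\begin{align*}
m(s)=n\mu(s/n)+z\sigma(s/n)\sqrt n+\gamma(s/n),
\end{align*}
the following hold uniformly for $s/n$ in compact subsets of $\U$.
\begin{enumerate}
\item[(a)] $\pi_s(x)\le Cn^{-1/2}$ for all $x$, and $\pi_s(x)=(\phi(z)+o(1))/(\sigma(s/n)\sqrt n)$ if $x-m(s)$ is bounded.
\item[(b)] If $\P(X+U\ge y\mid S=s)=\alpha+o(n^{-1/2})$, then $y=m(s)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Theorem \ref{LLT} with $k=1$ under $\P_u$, $u=s/n$. The function $\phi_\Sigma(0,\cdot)$ is proportional to the $\mathcal N(0,\sigma^2(u))$ density, which gives (a). Values with $|x-n\mu(u)|>\sqrt n\log n$ are negligible. Summing over the others by the midpoint rule, and interpolating linearly between integers, we obtain
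\begin{align*}
\P(X+U\ge y\mid S=s)=1-\Phi(w)+n^{-1/2}p(u,w)\phi(w)+o(n^{-1/2}),\qquad w=\frac{y-\frac12-n\mu(u)}{\sigma(u)\sqrt n}.
\end{align*}
Here $p$ is a polynomial in $w$ with coefficients smooth in $u$. Inversion gives (b), with $\gamma(u)=\frac12+\sigma(u)p(u,z)$.
\end{proof}

We now turn to the filter that will remove low frequencies.

\begin{defn}[Causal filter]
Write $j\succ0$ if the last non-zero coordinate of $j\in\zz^d$ is positive. This defines a translation-invariant total order. A causal filter is a real sequence $h\in\ell^1(\zz^d)$ supported on $\{j\succ0\}$. For any summable sequence we put $\hat h(\xi)=\sum_jh_je^{ij\cdot\xi}$.
\end{defn}

\begin{proposition}\label{Filter}
Let $\eta\in(0,1)$. For all small $\delta>0$, there is a causal filter with $\|h\|_1\le1+\eta$ and $|1-\hat h(\xi)|\le\exp(-\delta^{-d}/C)$ on $[-\delta,\delta]^d$, where $C=C(d,\eta)$.
\end{proposition}
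\begin{proof}
We start with the one-dimensional filter of \cite{Gunturk}. Let $M$ be a large integer, $r=\lfloor1/(8M\delta)\rfloor$, and $n_j=1+Mj^2$ for $0\le j<r$. Let $w_j=\prod_{l\ne j}n_l/(n_l-n_j)$ be the Lagrange weights at $0$. Then $|w_0|\le\Pi:=e^{\pi^2/(6M)}$, and for $j\ge1$,
\begin{align*}
|w_j|\le\frac{\Pi}{Mj^2}\prod_{\substack{1\le l<r\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{\Pi}{Mj^2}\cdot\frac{2\,(r-1)!^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2\Pi}{Mj^2}.
\end{align*}
We fix $M$ so that $\sum|w_j|\le1+\eta/2$, and put $H_1(\xi)=1-\sum_jw_je^{in_j\xi}$. For $|\xi|\le2\delta$, the interpolation error formula gives
\begin{align*}
|H_1(\xi)|\le\frac{2(2\delta)^r}{r!}\prod_jn_j\le2(4M\delta r)^r\le2^{1-r}.
\end{align*}

Let $\zeta$ be the even trapezoid equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$, and let $F=\zeta H_1$, extended periodically. Write $\|\cdot\|_W$ for the $\ell^1$ norm of the Fourier coefficients. We have $\|H_1\|_W\le3$, $|F|\le2^{1-r}$ and $|F'|\le C\delta^{-2}$. The inequality $\|F\|_W\le C(\|F\|_2+\|F\|_2^{1/2}\|F'\|_2^{1/2})$ then gives $\|F\|_W\le9^{-R}$ for some integer $R\ge1/(C\delta)$. With $r_i=R^{i-1}$, define $h$ by
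\begin{align*}
1-\hat h(\xi)=H_1(\xi_1)+\sum_{i=2}^dF(\xi_1)^{r_1}\cdots F(\xi_{i-1})^{r_{i-1}}\big(H_1(\xi_i)^{r_i}-1\big).
\end{align*}
The $i$-th term of the sum has real coefficients, supported where $j_i>0$ and $j_{i+1}=\dots=j_d=0$. Its norm is at most $(9^{-R}3^R)^{r_{i-1}}\le3^{-R}$. So $h$ is causal, and $\|h\|_1\le1+\eta$ for small $\delta$. On $[-\delta,\delta]^d$ we have $F=H_1$ in each variable, and the expression telescopes to $\prod_iH_1(\xi_i)^{r_i}$. This has modulus at most $9^{-R^d}$.
\end{proof}

\section{Proof of Theorem \ref{ThmA}}\label{ProofA}

Fix an integer $k\ge\max(2,2A)$ and a compact $K_1\subset\U$ whose interior contains $K$. We abbreviate $\P_u((S,X)=y)$ to $\P_u(y)$. Let $W$ be a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$, with distribution function $H$. We first build an accurate randomized test, and then round it.

\begin{lemma}\label{Smooth}
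There are smooth functions $\gamma_0,\dots,\gamma_{k-2}$ on $\U$ such that, with
\begin{align*}
m_k(s)=n\mu(s/n)+z\sigma(s/n)\sqrt n+\sum_{j=0}^{k-2}n^{-j/2}\gamma_j(s/n),
\end{align*}
we have $\E_u\big[H(X-m_k(S))\one\{S\in nK_1\}\big]=\alpha+\O(n^{-k/2})$ uniformly in $u\in K$.
\end{lemma}
\begin{proof}
Put $\epsilon=n^{-1/2}$ and let the $\gamma_j$ be arbitrary for now. At a cost $\O(\epsilon^k)$, we replace the indicator by a smooth cutoff in $s/n$, equal to $1$ near $K$, and $\P_u(s,x)$ by its $k$-term approximation $f(s,x)$ from Theorem \ref{LLT}.

The Fourier transform of $H'$ vanishes to order $k$ on $2\pi\zz\setminus\{0\}$. By Poisson summation, $\sum_xH'(x-y)p(x)=\int H'(x-y)p(x)\,dx$ for every polynomial $p$ of degree less than $k$. With $f(s,\cdot)$ in place of $p$, Taylor's formula bounds the difference of the two sides by $C\max_{|x-y|\le k}|\partial_x^kf(s,x)|$. Integrating over $y\ge m_k(s)$ and summing over $s$, we see that the sum over $x$ can be replaced by an integral at a cost $\O(\epsilon^k)$.

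The resulting summand is $\epsilon^d$ times a function of $v=\epsilon(s-nu)$ whose derivatives have Gaussian decay, uniformly in $\epsilon$. By Poisson summation again, the sum over $s$ can also be replaced by an integral. Up to $\O(\epsilon^k)$, the expectation is thus
\begin{align*}
\E\int_{|v|\le\log n}\int_{y\ge M+\epsilon W}\phi_\Sigma(v,y)\Big(1+\sum_{j=1}^k\epsilon^jp_j(v,y)\Big)\,dy\,dv,
\end{align*}
where
\begin{align*}
M=\frac{\mu(u+\epsilon v)-\mu(u)}\epsilon+z\sigma(u+\epsilon v)+\sum_j\epsilon^{j+1}\gamma_j(u+\epsilon v).
\end{align*}
Taylor expansion in $\epsilon$ gives $\alpha+\sum_{j=1}^{k-1}\epsilon^ja_j(u)+\O(\epsilon^k)$, with $a_j$ smooth on $\U$. The coefficient $a_j$ is the sum of $-\phi(z)\gamma_{j-1}/\sigma$ and of terms that involve only the earlier $\gamma_i$. We choose the $\gamma_j$ successively so that every $a_j$ vanishes.
\end{proof}

The next lemma says that, for all null laws at once, the mass of a point near the critical surface can be transferred to points further along this surface. Let $y_s=(s,\lfloor m_k(s)\rfloor)$ and $I=\{1,\dots,k+1\}\times\{0,\dots,k\}^{d-1}$. A polynomial of degree at most $k$ is determined by its values on $I$. So there are weights $(w_i)_{i\in I}$ with $\sum_iw_ip(i)=p(0)$ for all such polynomials.

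\begin{lemma}\label{Transfer}
For all $R,\eta>0$ there is an integer $D\ge1$ with the following property. For large $n$, each site $s\in nK_1$ and each integer $x$ with $|x-m_k(s)|\le R$, there are weights $w_i(s,x)$ such that $|w_i(s,x)-w_i|\le\eta$ and
\begin{align*}
\Big|\P_u(s,x)-\sum_{i\in I}w_i(s,x)\,\P_u(y_{s+Di})\Big|\le C\,|u-s/n|^{k+1}\,\P_u(s,x)\qquad\text{for all }u\in K.
\end{align*}
\end{lemma}
\begin{proof}
Let $u_0=s/n$ and $\Delta_i=y_{s+Di}-(s,x)$. The exponential form of the family gives
\begin{align*}
f_i(u):=\frac{\P_u(y_{s+Di})}{\P_u(s,x)}=f_i(u_0)\exp\big((\omega(u)-\omega(u_0))\cdot\Delta_i\big).
\end{align*}
For fixed $D$, Theorem \ref{LLT} shows that $f_i(u_0)\to1$ uniformly. Let $J$ be the differential of $u\mapsto(u,\mu(u))$ at $u_0$. Then $\omega'(u_0)=\Sigma^{-1}J$, and $|\Delta_i-DJi|\le R+2$ for large $n$.

Put $u=u_0+t/D$, and let first $n$ and then $D$ tend to infinity. The Taylor coefficients of $f_i$ at $t=0$ converge, uniformly in $(s,x)$, to those of $\exp(t\cdot Gi)$, where $G=J^T\Sigma^{-1}J$ is uniformly positive definite. As functions of $i$, the limiting coefficients of order at most $k$ form a basis of the polynomials of degree at most $k$.

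The requirement that $1-\sum_iw_i(s,x)f_i$ vanish to order $k+1$ at $u_0$ is a linear system in the weights. We have just shown that its limit has full row rank and is solved by $(w_i)$. For $D$ and then $n$ large, it therefore has a solution within $\eta$ of $(w_i)$. Once $D$ is fixed, the $f_i$ and their derivatives are bounded on compact subsets of $\U$, and Taylor's formula concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmA}]
Give each site a load $\ell_s$, initially $0$, and visit the sites of $nK_1$ in increasing order of their first coordinate. At $s$, consider
\begin{align*}
r_s(x)=\one\{x\ge c_n(s)\}-H(x-m_k(s))+\ell_s\one\{x=\lfloor m_k(s)\rfloor\}.
\end{align*}
Its sum over $x$ is $m_k(s)+\frac12+\ell_s-c_n(s)$. We choose the integer $c_n(s)$ so that this sum lies in $[-\frac12,\frac12]$. Then, for each $i\in I$, we add $\sum_xr_s(x)w_i(s,x)$ to the load of the later site $s+Di$.

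Let $\ell^*=1+\frac12\sum|w_i|$. If $|\ell_s|\le\ell^*$, then $r_s$ is supported within $R=\ell^*+k+2$ of $m_k(s)$, and $\sum_x|r_s(x)|\le R'=2R+1+\ell^*$. We use the weights of Lemma \ref{Transfer} for this $R$ and for $\eta=1/(|I|R')$. The amount added at $s+Di$ is then at most $\frac12|w_i|+1/|I|$ in absolute value. Each site receives at most one amount for each $i$. By induction, all loads are bounded by $\ell^*$, and so $c_n-m_k$ is bounded.

Let $\mathcal D=\E_u\big[(\one\{X\ge c_n(S)\}-H(X-m_k(S)))\one\{S\in nK_1\}\big]$. We evaluate $\sum_{s\in nK_1}\sum_xr_s(x)\P_u(s,x)$ once from the definition of $r_s$, and once with Lemma \ref{Transfer}. This gives
\begin{align*}
\mathcal D+\sum_{s\in nK_1}\ell_s\P_u(y_s)=\sum_{s}\ell_s\P_u(y_s)+\O\big(\E_u|S/n-u|^{k+1}\big).
\end{align*}
The sites outside $nK_1$ have exponentially small probability, so $\mathcal D=\O(n^{-(k+1)/2})$ uniformly in $u\in K$. With Lemma \ref{Smooth}, this proves the theorem, whatever values $c_n$ takes outside $nK_1$.
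\end{proof}

\section{Proof of Theorem \ref{ThmB}}\label{ProofB}

The previous construction may move a positive proportion of the critical values away from their best position, which costs power at order $1/n$. We now round optimally inside large blocks, and remove the low frequencies by acting on a single site of each block.

Choose compact sets $K\subset K_0\subset K_1\subset K_2\subset K_3\subset\U$, each contained in the interior of the next, and put
\begin{align*}
\alpha'=\alpha-\eps_n/2,\qquad L=\lceil\log\log n\rceil,\qquad a=n^{-1/(d+2)}.
\end{align*}
Let $\kappa(s)$ be the smallest solution of $\P(X+U\ge\kappa(s)\mid S=s)=\alpha'$ under the hypothesis. By Lemma \ref{Quantile}, both $\kappa$ and $\kappa^*$ equal $m+o(1)$ when $s/n$ is in a neighborhood of $K_3$. The conditional size error of an integer critical value $c(s)$ is
\begin{align*}
e(s)=\P(X\ge c(s)\mid S=s)-\alpha'=\int_{c(s)}^{\kappa(s)}\pi_s(\lfloor y\rfloor)\,dy .
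\end{align*}
A \emph{block} is a set $B=s_B+\{0,\dots,L-1\}^d$ with corner $s_B\in L\zz^d$. It is \emph{inner} if $s_B\in nK_1$. A \emph{node} is a point of $L\zz^d\cap nK_3$.

\begin{proposition}\label{Construction}
There are an integer-valued function $c$ and a bounded function $w$ with $\kappa+w\le c\le\kappa+w+1$, and a sequence $E\in\ell^1(\zz^d)$, such that:
\begin{enumerate}
\item[(a)] $w$ changes by $\O(L^{-1/2})$ between neighboring sites, and $c=\lceil\kappa\rceil$ at distance more than $L$ from $nK_3$;
\item[(b)] on each inner block, $w$ equals a constant $t_B$ at all but $\O(L^{d-1/2})$ sites, and $\sum_{s\in B}e(s)=\O(n^{-1/2})$;
\item[(c)] $e\le0$ off the inner blocks, $e=E$ on the inner blocks, and $e\le E$ on $nK_3$;
\item[(d)] $\|E\|_\infty\le C$, $\|E\|_1\le Cn^d$, and $|\hat E(\xi)|\le Cn^d\exp(-(La)^{-d}/C)$ on $[-a,a]^d$.
\end{enumerate}
\end{proposition}
\begin{proof}
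\emph{Step 1: a free choice at each node.} Put
\begin{align*}
w_0(s)=\sum_{\text{nodes }s'}\big(\lceil\kappa(s')\rceil-\kappa(s')\big)\Big(1-\frac{|s-s'|_\infty}{\sqrt L}\Big)_+,\qquad
\chi(s)=\min\Big(1,\ \min_i\frac{\operatorname{dist}(s_i,L\zz)}{\sqrt L}\Big).
\end{align*}
We take $w=w_0+t_B\chi$ on each inner block, with $t_B\in[-3,3]$ to be chosen, and $w=w_0$ elsewhere. Off the inner blocks and the nodes, we set $c=\lceil\kappa+w\rceil$. This gives (a) and the first half of (b). Since $w_0\ge0$, we also have $e\le0$ off the inner blocks.

At a node $Lj$, the number $\kappa+w$ is an integer, so two values of $c$ are allowed. They give $e(Lj)=\bar e(Lj)\pm g_j/2$, where $\bar e(Lj)$ is the average of the two errors. By Lemma \ref{Quantile}, $g_-\le g_j\le g_+$ with $g_\pm=C^{\pm1}n^{-1/2}$. At all other sites we put $\bar e=e$.

\emph{Step 2: balancing the blocks.} In an inner block, increase $t_B$ from $-3$ to $3$. Keep $c$ admissible by raising it by one unit, at one site at a time. The sum $\sum_B\bar e$ then decreases in steps $\O(n^{-1/2})$, from above $L^dn^{-1/2}/C$ to below $-L^dn^{-1/2}/C$. Treat the inner blocks successively along each row parallel to the first axis. We can stop in each block so that all partial sums of $\sum_B\bar e$ along the row are $\O(n^{-1/2})$. This completes (b), whatever is chosen at the nodes.

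\emph{Step 3: moving the low frequencies to the nodes.} Let $f=\bar e$ on the inner blocks and $f=0$ elsewhere. Take a real even Schwartz function $\Psi$ whose Fourier transform is $1$ on $[-1,1]^d$ and $0$ outside $[-2,2]^d$. For $j\in\zz^d$, put
\begin{align*}
x_j=(La)^d\sum_s\Psi\big(a(Lj-s)\big)f(s).
\end{align*}
Since $La\to0$, Poisson summation gives $\hat x(L\xi)=\hat f(\xi)$ on $[-a,a]^d$. Also $\|x\|_1\le Cn^d$. Replacing $s$ by the corner of its block inside $\Psi$ changes $x_j$ by $\O(L^{d+1}an^{-1/2})$. After this replacement, summation by parts along the rows and Step 2 bound the sum by $\O(Lan^{-1/2})$. Hence $\sup_j|x_j|\le g_-/4$ for large $n$.

\emph{Step 4: the choice at the nodes.} Let $h$ be the filter of Proposition \ref{Filter} with $\delta=La$ and $\eta=g_-/(2g_+)$. Put $v_j=0$ if $Lj$ is not a node. Visit the nodes in increasing order for $\succ$, and set
\begin{align*}
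y_j=x_j+(h*v)_j,\qquad v_j=y_j+b_jg_j/2,
\end{align*}
where $b_j=\pm1$ has the sign opposite to that of $y_j$. Choose $c(Lj)$ so that $e(Lj)=\bar e(Lj)+b_jg_j/2$. If all earlier values of $|v|$ are at most $g_+/2$, then $|y_j|\le(g_++g_-)/2$, and so $|v_j|\le g_+/2$. This bound therefore holds everywhere.

Finally, define
\begin{align*}
E(s)=f(s)+\sum_{j\in\zz^d}(v-h*v-x)_j\,\one\{s=Lj\}.
\end{align*}
At a node, $(v-h*v-x)_j=b_jg_j/2$. Since $\bar e\le0$ off the inner blocks, (c) follows. On $[-a,a]^d$ we have $\hat E(\xi)=(1-\hat h(L\xi))\,\hat v(L\xi)$, which gives (d).
\end{proof}

From now on, $\psi_n=\one\{X\ge c(S)\}$.

\begin{lemma}\label{Size}
We have $\E_u\psi_n\le\alpha$ for all $u\in\U$, and $\E_u\psi_n\ge\alpha-\eps_n$ for all $u\in K_0$.
\end{lemma}
\begin{proof}
We have $\E_u\psi_n=\alpha'+\E_ue(S)$. For $u\in K_2$, the characteristic function of $S$ is bounded by $e^{-n|\xi|^2/C}$ on $[-\pi,\pi]^d$. By Parseval's identity and (d),
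\begin{align*}
|\E_uE(S)|\le Cn^d\Big(e^{-(La)^{-d}/C}+e^{-na^2/C}\Big)=o(\eps_n),
\end{align*}
because $a^{-d}=na^2=n^{d/(d+2)}$ and $L^d=o(\log n)$. By (c) and Chernoff's bound, $\E_ue(S)\le o(\eps_n)$ on $K_2$, and $|\E_ue(S)|=o(\eps_n)$ on $K_0$.

Now let $u\notin K_2$, and let $s$ be in an inner block. Then
\begin{align*}
\P_u(S=s)\le\P_u(S=s)/\P_{s/n}(S=s)=e^{-nI},
\end{align*}
where $I$ is the Kullback--Leibler divergence of $\P_{s/n}$ from $\P_u$ for one observation. It is convex in $\vartheta(u)$, with a non-degenerate zero at $\vartheta(s/n)$, and $|\vartheta(u)-\vartheta(s/n)|\ge1/C$. So $I\ge1/C$ uniformly. As $e\le0$ off the inner blocks, $\E_ue(S)\le Cn^de^{-n/C}=o(\eps_n)$.
\end{proof}

We turn to the power. Fix $u$, $\tau$ and the alternatives $\P_n$ as in the theorem, and write
\begin{align*}
\beta=\nabla\mu(u),\qquad\sigma=\sigma(u),\qquad m_0(s)=m(nu)+\beta\cdot(s-nu),\qquad V(s)=\frac{s-nu}{\sqrt n}.
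\end{align*}
Let $\Q_n$ be the null law with parameter $(\vartheta_n+\lambda_n\beta,0)$, and $\E_\Q$ its expectation. Under $\Q_n$, the moment generating function of $\lambda_n(X-m_0(S))$ converges to that of $\mathcal N(-\tau z,\tau^2)$. Hence
\begin{align}\label{LR}
\frac{d\P_n}{d\Q_n}=D_n\,e^{\lambda_n(X-m_0(S))},\qquad D_n\to e^{\tau z-\tau^2/2}=\frac{\phi(z-\tau)}{\phi(z)}.
\end{align}

Call a block \emph{central} if $|V(s_B)|\le(\log n)^{2/3}$. Central blocks are inner. The other blocks together have $\Q_n$-probability smaller than any power of $n$. Since $V(S)$ and $\lambda_n(X-m_0(S))$ have bounded exponential moments, we may discard these blocks in all the expectations below. By Theorem \ref{LLT}, the sum of $|\Q_n(S=s)-\Q_n(S=s_B)|$ over the sites of the central blocks is $\O(n^{-1/4})$. We may therefore treat $S$ as uniform inside each block. Finally, Taylor's formula gives, uniformly for $s$ in a central block $B$,
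\begin{align}\label{Local}
\kappa(s)-m_0(s)=R(V(s_B))+o(1),\qquad R(v)=\tfrac12v\cdot\nabla^2\mu(u)v+z\nabla\sigma(u)\cdot v .
\end{align}

Let $\{y\}$ be the fractional part of $y$, and $b(y)=\{y\}(1-\{y\})$. The gain at a site will be
\begin{align*}
G(s)=\int_{c(s)}^{\kappa(s)}\big(\lfloor y\rfloor-\kappa(s)+\tfrac12\big)\,dy=\tfrac12\Big(b(\kappa(s))-\big(c(s)-\kappa(s)\big)^2\Big).
\end{align*}

\begin{lemma}\label{Block}
Let $s$ be uniform in a central block $B$. If $q=\infty$, let $t=-\frac12$. Otherwise, let $t$ be any number with $|t+\frac12|\le\frac1{2q}+o(1)$ and $\|q(\kappa(s_B)+t)\|=o(1)$. Then, uniformly in $B$:
\begin{enumerate}
\item[(a)] $t-o(1)\le c(s)-\kappa(s)\le t+1+o(1)$ with probability $1-o(1)$;
\item[(b)] the mean of $G(s)$ is $\frac1{24}(1-q^{-2})+\one\{q\text{ even}\}\frac1{2q^2}\big(\|q\kappa(s_B)\|-\frac14\big)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
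The variable $Y=c(s)-\kappa(s)$ is bounded. By Proposition \ref{Construction}(b) and Lemma \ref{Quantile}(a), it has mean $o(1)$ and lies in $[t_B,t_B+1]$ with probability $1-o(1)$. By \eqref{Local},
\begin{align*}
Y\equiv-\kappa(s_B)-\beta\cdot(s-s_B)+o(1)\pmod1 .
\end{align*}

If $q=\infty$, Weyl's theorem shows that $Y$ is asymptotically uniform modulo $1$, hence asymptotically uniform on $[t_B,t_B+1]$. Its mean forces $t_B=-\frac12+o(1)$, which proves (a). The mean of $G$ tends to $\frac12(\frac16-\frac1{12})=\frac1{24}$.

If $q<\infty$, then after changing $Y$ and $t$ by $o(1)$, both lie in the grid $-\kappa(s_B)+q^{-1}\zz$. Moreover, $Y$ is asymptotically uniform on the $q$ classes of this grid modulo $1$. If $|t_B-t|<\frac1{2q}$, then (a) is immediate. Suppose that $t_B\le t-\frac1{2q}$, and let $Y'$ be the representative of $Y$ modulo $1$ in $\{t,\dots,t+1-\frac1q\}$. With probability $1-o(1)$, the difference $Y'-Y$ is a non-negative integer. But $Y'$ has mean $t+\frac12-\frac1{2q}+o(1)\le o(1)$. So $Y=Y'$ with probability $1-o(1)$. The case $t_B\ge t+\frac1{2q}$ is symmetric, and (a) follows.

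By (a), $Y$ is asymptotically distributed as $t+(J_1+J_2)/q$, where $J_1$ is uniform on $\{0,\dots,q-1\}$ and $J_2$ is an independent Bernoulli variable. Since the mean of $Y$ is $o(1)$, the parameter of $J_2$ is $-qt-\frac{q-1}2+o(1)$. So the mean of $Y^2$ is
\begin{align*}
\tfrac1{12}(1-q^{-2})+q^{-2}\,b\big(q\kappa(s_B)+\tfrac{q-1}2\big)+o(1).
\end{align*}
By the multiplication formula for the second Bernoulli polynomial, the mean of $b(\kappa(s))$ is $\frac16(1-q^{-2})+q^{-2}b(q\kappa(s_B))+o(1)$. The identity $b(y)-b(y+\frac12)=\|y\|-\frac14$ now gives (b).
\end{proof}

\begin{lemma}\label{Gain}
The expansion of Theorem \ref{ThmB}(iii) holds.
\end{lemma}
\begin{proof}
On the central blocks, $\psi_n\ne\psi_n^*$ only when $X-m(S)$ is bounded. This has probability $\O(n^{-1/2})$, and it implies $X-m_0(S)=\O(\log^2n)$. We expand the exponential in \eqref{LR} and use $\E_\Q(\psi_n-\psi_n^*)=\O(\eps_n)$, from Lemma \ref{Size}. This gives
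\begin{align*}
\E_n(\psi_n-\psi_n^*)=D_n\lambda_n\,\E_\Q\big[(\psi_n-\psi_n^*)(X-m_0(S))\big]+o(1/n).
\end{align*}
Given $S=s$ in a central block, the last expectation is $\int_{c}^{\kappa^*}(\lfloor y\rfloor-m_0(s))\pi_s(\lfloor y\rfloor)\,dy$. Replacing $\kappa^*$ by $\kappa$ costs $\O(\eps_n\log^2n)$. By Lemma \ref{Quantile}(a), the integral then equals
\begin{align*}
\frac{\phi(z)}{\sigma\sqrt n}\,G(s)+\big(\kappa(s)-m_0(s)-\tfrac12\big)e(s)+o(n^{-1/2}).
\end{align*}
By \eqref{Local} and Proposition \ref{Construction}(b), the average of the second term over $B$ is $o(n^{-1/2})(1+|V(s_B)|^2)$. Its expectation is thus $o(n^{-1/2})$.

We average the first term with Lemma \ref{Block}(b), noting that $\|q\kappa^*(s)\|=\|q\kappa(s_B)\|+o(1)$ on $B$ when $q<\infty$. The means of $S$ under $\P_n$ and $\Q_n$ differ by $\O(1)$, because $\beta$ is the regression coefficient. By Theorem \ref{LLT}, the two laws of $S$ are therefore at total variation distance $o(1)$. Hence $\E_\Q G(S)=\Gamma_n+o(1)$, and \eqref{LR} concludes the proof.
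\end{proof}

It remains to compare $\psi_n$ with an arbitrary competitor. We use a Neyman--Pearson argument, in which the Lagrange multiplier is a finite signed combination of null laws.

\begin{lemma}\label{Optimal}
The inequality of Theorem \ref{ThmB}(ii) holds.
\end{lemma}
\begin{proof}
By sufficiency, we may assume that $\tilde\psi_n$ is a function of $(S,X)$. It is enough to argue along subsequences. So we assume that the law of $V(S)$ under $\Q_n$ converges to a non-degenerate Gaussian law $\mathcal G$. If $q<\infty$, we also assume that $m_0(0)$ converges modulo $1/q$ to some $\xi_0$. Define
\begin{align*}
\rho(v)=\begin{cases}R(v)-\frac12&\text{if }q=\infty,\\ \big[\xi_0+R(v)-\frac12\big]_q-\xi_0&\text{if }q<\infty,\end{cases}
\end{align*}
where $[y]_q$ is the point of $q^{-1}\zz$ nearest to $y$, with ties rounded up. The function $\rho-R$ is bounded. Moreover, $\rho$ is continuous almost everywhere, since the polynomial $R$ is either constant or has null level sets.

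Let $V_B=V(s_B)$, where $B$ is the block containing $S$. When $q<\infty$, we have $m_0(s_B)\in m_0(0)+q^{-1}\zz$. So by \eqref{Local}, Lemma \ref{Block}(a) applies in both cases with $t=\rho(V_B)-R(V_B)$. It shows that
\begin{align*}
\delta_n=\operatorname{dist}\big(c(S)-m_0(S),\,[\rho(V_B),\rho(V_B)+1]\big)
\end{align*}
tends to $0$ in $\Q_n$-probability. Also, $\delta_n$ is bounded on the central blocks.

Given $\eta\in(0,1)$, choose a finite sum $\tilde\rho(v)=\sum_la_le^{\xi_l\cdot v}$, with real $a_l$ and $\xi_l\in\rr^d$, such that $\|\rho-\tilde\rho\|_{L^2(\mathcal G)}\le\eta$. Such sums are dense in $L^2(\mathcal G)$. Each measure $e^{\xi_l\cdot V(S)}\,\Q_n$ is a bounded multiple of a null law $\P_{u_n}$ with $u_n=u+\O(n^{-1/2})$. The assumptions on $\tilde\psi_n$ and Lemma \ref{Size} therefore give
\begin{align*}
\E_\Q\big[(\tilde\psi_n-\psi_n)\big(1+\lambda_n\tilde\rho(V(S))\big)\big]\le o(1/n).
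\end{align*}
By \eqref{LR},
\begin{align*}
D_n^{-1}\,\E_n(\tilde\psi_n-\psi_n)\le\E_\Q\big[(\tilde\psi_n-\psi_n)\Delta\big]+o(1/n),\qquad\Delta=e^{\lambda_n(X-m_0(S))}-1-\lambda_n\tilde\rho(V(S)).
\end{align*}

On the central blocks, $|\tilde\rho(V(S))|\le n^{o(1)}$. So we can write $1+\lambda_n\tilde\rho(V(S))=e^{\lambda_n\rho'}$, with $\rho'=\tilde\rho(V_B)+o(1)$ uniformly. Then $\Delta$ has the sign of $X-m_0(S)-\rho'$. The product $(\tilde\psi_n-\psi_n)\Delta$ can be positive only if
\begin{align*}
m_0(S)+\rho'<X\le c(S)-1\qquad\text{or}\qquad c(S)\le X<m_0(S)+\rho'.
\end{align*}
In both cases $|X-m_0(S)-\rho'|\le\mathcal R$, where $\mathcal R=\delta_n+|\rho-\tilde\rho|(V_B)+o(1)\le n^{o(1)}$. Given $S$, at most $\mathcal R+1$ values of $X$ are concerned. Each has conditional probability at most $Cn^{-1/2}$, and $|\Delta|\le C\lambda_n\mathcal R$ there. Hence
\begin{align*}
\limsup_n\,n\,\E_n(\tilde\psi_n-\psi_n)\le C\limsup_n\,\E_\Q\big[\mathcal R(\mathcal R+1);\ B\text{ central}\big]\le C\eta,
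\end{align*}
where $C$ does not depend on $\eta$. The last step uses the convergence of $V_B$ to $\mathcal G$, its bounded exponential moments, and the almost everywhere continuity of $\rho$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmB}]
Take $c_n=c$ from Proposition \ref{Construction}. Parts (i), (ii) and (iii) are Lemmas \ref{Size}, \ref{Optimal} and \ref{Gain}, respectively.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
(i) Let $y_0<\dots<y_r$ be the values of $Y$, and $N=\sum T_i$. Let $X$ be the number of treated units with outcome $y_r$. Let $S$ collect $N$, the control counts of $y_1,\dots,y_r$, and the treated counts of $y_1,\dots,y_{r-1}$. The laws of $(T,Y)$ with full support form a family as in Section 1, with $d=2r$. Given $\E S/n$, the quantity $\theta_1-a_0\theta_0-b_0$ is affine in $\E X/n$, with slope $(y_r-y_0)/p$. The hypothesis is therefore smooth, and for $S/n\in\U$,
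\begin{align*}
\hat\mu_1-a_0\hat\mu_0-b_0=\frac{y_r-y_0}{N}\,\big(X-n\mu(S/n)\big).
\end{align*}
The null laws whose masses are at least $\eta$ form a compact set, and Theorem \ref{ThmA} applies.

(ii) Take $Z_i=(T_i,Y_i,T_iY_i)$. Then $d=2$, $\lambda$ is the log odds ratio, $\mu(p,\theta)=p\theta$ and $\nabla\mu=(\theta,p)$. This gives the stated values of $\sigma^2$, $\eps_n$ and $q$. Write the sites as $(k,l)$, with $k$ treated units and $l$ successes in total. Barnard's condition means that $c(k,l+1)-c(k,l)\in\{0,1\}$.

Within distance $L+1$ of $nK_3$, Lemma \ref{Quantile} and Proposition \ref{Construction}(a) show that the increment of $\kappa+w$ in $l$ is $k/n+o(1)\in(0,1)$. The increment of $c$ is then an integer in $(-1,2)$. Elsewhere, $c=\lceil\kappa\rceil$ at both sites. Under the hypothesis and given $S=(k,l)$, the variable $X$ counts the treated units in a uniform subset of size $l$. Adding one unit to this subset raises $X$ by $0$ or $1$. So $0\le\kappa(k,l+1)-\kappa(k,l)\le1$, and the condition holds again.

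By Barnard's condition, the rejection probability is non-decreasing in $\theta_1$. For $\theta_1\le\theta_0$, it is thus at most its value at $\theta_1=\theta_0$, which is at most $\alpha$. Boundary values of the parameters follow by continuity.
\end{proof}

\end{document}
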